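\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dKY}{d_{\mathrm{KY}}}
\newcommand{\dimB}{\overline{\dim}_B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Fractals in Three Steps:\\ The Sharp Kaplan-Yorke Formula for Denoising Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

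\begin{abstract}
How large can an attractor of a diffusion sampler be?

\citet{dooms} attached a Kaplan-Yorke number $\dKY(\Sigma)$ to the DDIM chain of Gaussian data with covariance $\Sigma$, by means of a discrete Moran equation. We determine what this number measures for arbitrary data. Call an attractor of the exact-score chain suppressed if, along its trajectories, every denoising step expands less than the Gaussian step. If the top variance exceeds the Moran threshold and the schedule has at least three steps, the supremum of the Hausdorff dimensions of suppressed attractors is at most $\dKY(\Sigma)$ for every data law and equals $\dKY(\Sigma)$ for a Baire-generic law with covariance $\Sigma$. For one or two steps the sharp value is an integer, the number of variances above the threshold. This holds for every schedule and in every dimension, with no independence or isotropy of patches, and finitely supported laws come arbitrarily close to equality.

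Without suppression the covariance gives no bound below the ambient dimension. For bounded data we derive a second Moran equation, which needs no further hypothesis and gives the largest possible attractor dimension to within one.
\end{abstract}

\section{Introduction}

The DDIM sampler \citep{ddim} is a composition $\Phi=\Phi_1\circ\cdots\circ\Phi_T$ of deterministic denoising steps. \citet{dooms} proposed to study $\Phi$ as one studies the decoder of a Partitioned Iterated Function System \citep{jacquin}, through the attractor of its iterates. The central dimension result of that work concerns Gaussian data with independent patches. The chain stretches a direction of variance $\lambda$ by an explicit factor $G(\lambda)$, and the Moran equation $G(\lambda^{**})=1$ separates expansion from contraction. The resulting exponents give a Kaplan-Yorke number $\dKY(\Sigma)$, which is at least the number $M^{++}(\Sigma)$ of variances above $\lambda^{**}$. For a block-diagonal Jacobian with isotropic patches, a positive ``suppression field'' is shown to lower this number.

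These results concern a Lyapunov spectrum and do not yet give the dimension of a set. For Gaussian data $\Phi$ is linear, and its only compact invariant set is a point unless some variance equals $\lambda^{**}$. They also leave open whether an exact-score chain can have a fractal attractor at all. We settle both matters. Let $D_\Sigma(\mu)$ be the supremum of the Hausdorff dimensions of the suppressed attractors of the chain with data law $\mu$ (Definition~\ref{def:supp}). Our main result, Theorem~\ref{thm:main}, says that whenever $\|\Sigma\|_{\mathrm{op}}>\lambda^{**}$,
\[
D_\Sigma(\mu)\le
\begin{cases}
M^{++}(\Sigma), & T\le2,\\
\dKY(\Sigma), & T\ge3,
\end{cases}
\qquad\text{for every $\mu$, with equality for generic $\mu$.}
\]
There are four contributions.

\begin{itemize}
\item \textbf{Contraction structure (Section~\ref{sec:upper}).} The number $\dKY(\Sigma)$ bounds the box dimension of every suppressed invariant set, for arbitrary data. This is a short application of a classical estimate. For $T\le2$ a Lyapunov function lowers the bound on Hausdorff dimension to $M^{++}(\Sigma)$.

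\item \textbf{Partition structure (Section~\ref{sec:realise}).} A single data law determines all $T$ steps, and this is the main obstacle to a lower bound. We show that for $T\ge3$ an arbitrarily small change of the law makes the chain visit any number of regions in turn and apply freely prescribed steps in each.

\item \textbf{Attractor geometry (Section~\ref{sec:geometry}).} Using only suppressed steps, we stretch a cube and fold it into itself with negligible loss in the exponents. This gives attractors whose dimension approaches $\dKY(\Sigma)$, fractional part included.

\item \textbf{Implications without suppression (Section~\ref{sec:implications}).} For $T\ge3$, a generic law on $\R^n$, $n\ge2$, with any fixed covariance has attractors whose dimensions are dense in $[1,n]$. For data in a ball of radius $R$ the dimension is at most $R^2/\rho^{**}$, where $\rho^{**}$ depends only on the schedule.
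\end{itemize}

\section{Background}

\subsection{The DDIM Chain with Exact Score}

Fix a schedule $1=\bar\alpha_0>\bar\alpha_1>\dots>\bar\alpha_T>0$. Put $v_t=1-\bar\alpha_t$ and, for $1\le t\le T$,
\[
r_t=\sqrt{\frac{v_{t-1}}{v_t}},\qquad
e_t=\sqrt{\bar\alpha_{t-1}}-r_t\sqrt{\bar\alpha_t},\qquad
h_t=\frac{\sqrt{\bar\alpha_t}}{v_t},\qquad
\beta_t=\frac{\bar\alpha_t}{v_t},\qquad c_t=e_th_t .
\]
Then $e_t>0$, $r_1=0$, $e_1=1$, and $\beta_t$ is strictly decreasing in $t$.

Let $z$ have law $\mu$ on $\R^n$. Given that $\sqrt{\bar\alpha_t}\,z$ plus independent $\mathcal N(0,v_tI)$ noise equals $x$, the posterior law of $z$ is proportional to
\begin{equation}\label{eq:post}
\exp\bigl(h_t\ip xz-\beta_t|z|^2/2\bigr)\,\mu(dz).
\end{equation}
Write $m_t(x)$ and $C_t(x)$ for its mean and covariance. Differentiating \eqref{eq:post} gives $J_xm_t=h_tC_t(x)$. The DDIM step with exact score and its Jacobian are
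\begin{equation}\label{eq:step}
\Phi_t(x)=r_tx+e_tm_t(x),\qquad J_x\Phi_t=r_tI+c_tC_t(x).
\end{equation}
The \emph{trajectory} of $x$ is $x_T=x$, $x_{t-1}=\Phi_t(x_t)$, so that $x_0=\Phi(x)$.

We write $A\prec B$ when $B-A$ is symmetric positive definite. Fix $\Sigma_0\succ0$ and let $\cP$ be the set of laws with mean zero and covariance $\Sigma_0$. It is complete in the Wasserstein distance $\mathcal W_2$. A property is \emph{generic} if it holds on a countable intersection of open dense subsets of $\cP$. We use three elementary facts.

\begin{enumerate}
\item[(F1)] Finitely supported laws are dense in $\cP$. Indeed, approximate in $\mathcal W_2$ and restore the mean and covariance by an affine map close to the identity.

\item[(F2)] $\Phi_t=\nabla\psi_t$ for the real analytic function $\psi_t(x)=r_t|x|^2/2+(e_t/h_t)\log Z_t(x)$, where $Z_t(x)$ is the total mass of \eqref{eq:post}. A law in $\cP$ is not carried by a hyperplane, so $\nabla^2\psi_t\succ0$. Hence $\Phi_t$ and $\Phi$ are analytic diffeomorphisms onto open sets.

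\item[(F3)] For each closed ball $B$, the map $\mu\mapsto\Phi_t$ is continuous from $\cP$ to $C^1(B)$. Indeed, the kernel in \eqref{eq:post} times a monomial in $z$ is bounded and Lipschitz in $z$, uniformly over $x\in B$, and $Z_t>0$.
\end{enumerate}

\subsection{The Gaussian Moran Equation}

We recall the quantities of \citet[Section~5]{dooms}. Let $\Sigma\succ0$ be a reference covariance with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The natural choice is $\Sigma=\Sigma_0$, but no proof below needs it. For the law $\mathcal N(0,\Sigma)$ we have $C_t=\Sigma(I+\beta_t\Sigma)^{-1}$. The steps and the chain are then the linear maps $f_t(\Sigma)$ and $G(\Sigma)$, where
\[
f_t(\lambda)=r_t+\frac{c_t\lambda}{1+\beta_t\lambda},\qquad G(\lambda)=\prod_{t=1}^Tf_t(\lambda).
\]
Each $f_t$ increases strictly from $r_t$ to $\sqrt{\bar\alpha_{t-1}/\bar\alpha_t}$. So $G$ is an increasing bijection from $(0,\infty)$ onto $(0,\bar\alpha_T^{-1/2})$, and the \emph{Moran equation} $G(\lambda^{**})=1$ has one solution. Put $\ell_i=\log G(\lambda_i)$, and let $j^*$ be the largest $j\in\{0,\dots,n\}$ with $\ell_1+\dots+\ell_j\ge0$. Following \citet{ky}, set
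\begin{equation}\label{eq:ky}
\dKY(\Sigma)=j^*+\frac{\ell_1+\dots+\ell_{j^*}}{|\ell_{j^*+1}|},
\end{equation}
with $\dKY(\Sigma)=n$ if $j^*=n$. Finally, $M^{++}(\Sigma)=\#\{i:\lambda_i>\lambda^{**}\}$.

\subsection{Attractors and Their Dimension}

A non-empty compact set $K$ is \emph{invariant} if $\Phi(K)=K$. It is an \emph{attractor} if it also has a neighbourhood $U$ with $\sup_{x\in U}\operatorname{dist}(\Phi^p(x),K)\to0$ as $p\to\infty$. We do not require a dense orbit. Hausdorff and upper box dimension are denoted by $\dim_H\le\dimB$.

For a matrix $A$ with singular values $s_1\ge\dots\ge s_n$, and $d=k+\theta\in(0,n]$ with $k$ an integer and $0<\theta\le1$, put $\omega_d(A)=s_1\cdots s_k\,s_{k+1}^\theta$. Horn's inequality gives $\omega_d(AB)\le\omega_d(A)\,\omega_d(B)$. The next estimate is due to \citet{do} for Hausdorff dimension.

\begin{theorem}[Volume Contraction Bound {\citep{hunt}}]\label{thm:hunt}
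Let $F:\R^n\to\R^n$ be $C^1$ and let $K$ be compact with $F(K)=K$. If $\omega_d(J_xF)<1$ for all $x\in K$, then $\dimB K\le d$.
\end{theorem}

Besides this and the unstable manifold theorem for hyperbolic fixed points, the proofs use three published results.
\begin{enumerate}
\item[(R1)] If $H$ is real analytic near $p$, there are $c>0$ and $\theta\in(0,1)$ with $|\nabla H|\ge c\,|H-H(p)|^\theta$ near $p$ \citep{loj}.
\item[(R2)] Let $p$ be a fixed point of a $C^1$ local diffeomorphism whose Jacobian at $p$ has $k$ eigenvalues of modulus at least one. There are an open neighbourhood $V$ of $p$ and a $k$-dimensional $C^1$ disc containing every point whose backward orbit stays in $V$ \citep[Theorem~III.7, applied to the inverse]{shub}.
\item[(R3)] Every real matrix with positive determinant is a product of five symmetric positive definite matrices \citep{ballantine}.
\end{enumerate}

\section{Contraction Structure beyond Gaussian Data}\label{sec:upper}

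\subsection{Suppressed Invariant Sets}

\begin{definition}[Suppression]\label{def:supp}
An invariant set $K$ is \emph{$\Sigma$-suppressed} if the trajectory of every point of $K$ satisfies
\[
J_{x_t}\Phi_t\prec f_t(\Sigma)\qquad(1\le t\le T).
\]
We write $D_\Sigma(\mu)$ for the supremum of $\dim_HK$ over all $\Sigma$-suppressed attractors $K$, with value $0$ if there is none.
\end{definition}

The suppression field of \citet{dooms} is the Rayleigh quotient of $f_t(\Sigma)-J_x\Phi_t$ along the leading direction of a patch, and is there assumed positive almost everywhere. Having no patches, we ask for positivity in all directions, but only along the trajectories of $K$.

Some such restriction is needed when $\Sigma=\Sigma_0$. Suppression at every point would make the noised density strictly more log-concave than the Gaussian with the same covariance, which the covariance inequality of \citet{bl} forbids. By the same inequality, if $\mu=e^{-V}dz$ and a larger reference $\Sigma$ satisfies $\nabla^2V\succ\Sigma^{-1}$, then every invariant set is $\Sigma$-suppressed.

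\begin{theorem}[Kaplan-Yorke Bound for Arbitrary Data]\label{thm:upper}
Let $\mu\in\cP$ and let $K$ be a $\Sigma$-suppressed invariant set.
\begin{enumerate}
\item[\textup{(a)}] If $\lambda_1\le\lambda^{**}$, then $K$ is finite.
\item[\textup{(b)}] If $\lambda_1>\lambda^{**}$, then $\dimB K\le\dKY(\Sigma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Weyl's monotonicity principle, the $i$-th singular value of $J_{x_t}\Phi_t$ is less than $f_t(\lambda_i)$. Since every $f_t$ is increasing, for $x\in K$ and $d\in(0,n]$ we get
\begin{equation}\label{eq:omega}
\omega_d(J_x\Phi)<\prod_t\omega_d\bigl(f_t(\Sigma)\bigr)=\omega_d\bigl(G(\Sigma)\bigr).
\end{equation}

(a) Taking $d=1$ gives $\|J_x\Phi\|_{\mathrm{op}}<1$ on $K$. By compactness there are $q<1$ and $\delta>0$ such that $\Phi$ is $q$-Lipschitz on each $\delta$-ball centred in $K$. Cover $K$ by $N$ such balls. Then $K=\Phi^p(K)$ is covered by $N$ balls of radius $q^p\delta$ for every $p$, so it has at most $N$ points.

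(b) The case $\dKY(\Sigma)=n$ is trivial. Otherwise the right side of \eqref{eq:omega} equals $1$ at $d=\dKY(\Sigma)$, and Theorem~\ref{thm:hunt} applies.
\end{proof}

Only the bounds on singular values were used. The theorem therefore also holds for a trained $C^1$ network whose steps obey those bounds.

\subsection{Chains with at Most Two Steps}

For $T=1$, iterating $\Phi$ is a rescaled form of Gaussian mean shift. The mean shift dynamics of a denoiser at one noise level is studied by \citet{modes}. For $T=2$ we observe that the iteration is an instance of the difference-of-convex algorithm \citep{dca}. We then run the convergence argument of \citet{ama} backwards in time.

\begin{theorem}[Integer Bound for Short Chains]\label{thm:short}
Let $T\le2$ and $\mu\in\cP$. Every $\Sigma$-suppressed invariant set $K$ satisfies $\dim_HK\le M^{++}(\Sigma)$.
\end{theorem}

\begin{proof}
If $T=1$, put $\psi_2(x)=|x|^2/2$, $\Phi_2=\mathrm{id}$ and $f_2=1$.

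\emph{A Lyapunov function.} On the open set $\Phi_1(\R^n)\supset K$ the Legendre transform $\psi_1^*$ is analytic, with gradient $\Phi_1^{-1}$. Put $H=\psi_1^*-\psi_2$. For $x\in K$ let $x^+=\Phi(x)$ and $y=\nabla\psi_2(x)=\nabla\psi_1^*(x^+)$. The function $\psi_1^*$ is convex and $\psi_2$ is uniformly convex on the convex hull of $K$, so for some $c>0$
\[
H(x)-H(x^+)\ge\ip y{x-x^+}+\ip y{x^+-x}+c|x^+-x|^2=c|x^+-x|^2 .
\]
Also $|\nabla H(x^+)|=|\Phi_2(x)-\Phi_2(x^+)|\le C|x^+-x|$.

\emph{Backward orbits converge.} Let $p_0\in K$ and choose $p_j\in K$ with $\Phi(p_{j+1})=p_j$. Let $p$ be an accumulation point. Then $\delta_j=H(p)-H(p_j)$ decreases to $0$, and
\[
\delta_j-\delta_{j+1}\ge c\,|p_j-p_{j+1}|^2\ge(c/C)\,|\nabla H(p_j)|\,|p_j-p_{j+1}| .
\]
If some $\delta_j$ vanishes, the sequence is eventually constant. Otherwise, whenever $p_j$ lies in a fixed small ball around $p$, (R1) and concavity give
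\[
\delta_j^{1-\theta}-\delta_{j+1}^{1-\theta}\ge(1-\theta)\,\delta_j^{-\theta}(\delta_j-\delta_{j+1})\ge c'\,|p_j-p_{j+1}| .
\]
Start from an index at which $|p_j-p|+\delta_j^{1-\theta}/c'$ is less than the radius of that ball. By induction the sequence stays in the ball and has finite length. So $p_j\to p$, and $\Phi(p)=p$.

\emph{Counting directions.} At a fixed point $p\in K$ we have $J_p\Phi=A_1A_2$ with $0\prec A_1\prec f_1(\Sigma)$ and $0\prec A_2\preceq f_2(\Sigma)$. This product is similar to both $A_2^{1/2}A_1A_2^{1/2}$ and $A_1^{1/2}A_2A_1^{1/2}$, so its ordered eigenvalues are positive and monotone in each factor. The $i$-th is therefore less than $G(\lambda_i)$, and at most $M^{++}(\Sigma)$ of them are $\ge1$.

Cover the compact set of fixed points in $K$ by finitely many neighbourhoods from (R2), with discs $W_1,\dots,W_N$. Every backward orbit in $K$ eventually stays in one of these neighbourhoods. Hence $K\subset\bigcup_i\bigcup_{j\ge0}\Phi^j(W_i)$, a countable union of sets of dimension at most $M^{++}(\Sigma)$.
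\end{proof}

\section{Partition Structure of the Denoising Chain}\label{sec:realise}

We now add small, distant clusters to the data. Each cluster dominates the posterior in one region at one noise level, and its shape decides what the step does there. Throughout, a \emph{gradient map} is the gradient of a smooth function on $\R^n$.

\subsection{Shaping One Cluster}

The first lemma is Laplace's method.

\begin{lemma}[Local Model]\label{lem:local}
Let $\varphi$ be smooth with $\nabla^2\varphi\succ0$, let $B$ be a closed ball and let $h,\varepsilon>0$. For every sufficiently large $s$ there is a finitely supported law $\pi$ whose tilted mean
\[
\bar w(\xi)=\frac{\int w\,e^{hs\ip\xi w}\,\pi(dw)}{\int e^{hs\ip\xi w}\,\pi(dw)}
\]
satisfies $\|\bar w/s-\nabla\varphi\|_{C^1(B)}<\varepsilon$.
\end{lemma}

\begin{proof}
Let $B'$ be a larger concentric ball and put $\tau=hs^2$. Take first for $\pi$ the law of $w=s\nabla\varphi(\eta)$, where $\eta\in B'$ has density proportional to $\exp\bigl(\tau\varphi(\eta)-\tau\ip\eta{\nabla\varphi(\eta)}\bigr)$. After tilting, the density of $\eta$ is proportional to $e^{-\tau b(\xi,\eta)}$, where
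\[
b(\xi,\eta)=\varphi(\xi)-\varphi(\eta)-\ip{\nabla\varphi(\eta)}{\xi-\eta}\ge c\,|\xi-\eta|^2 .
\]
Under the tilted law, $\bar w/s=\mathbb E\,\nabla\varphi(\eta)$ and $J_\xi(\bar w/s)=\tau\Cov(\nabla\varphi(\eta))$.

Substitute $\eta=\xi+y/\sqrt\tau$ and put $A=\nabla^2\varphi(\xi)$. As $\tau\to\infty$,
\[
\tau b(\xi,\eta)\to\tfrac12\ip y{Ay},\qquad \sqrt\tau\,\bigl(\nabla\varphi(\eta)-\nabla\varphi(\xi)\bigr)\to Ay,
\]
uniformly in $\xi\in B$ and locally uniformly in $y$. The integrands for the mass and the first two moments are dominated by $C(1+|y|^2)e^{-c|y|^2}$. Hence $\bar w/s\to\nabla\varphi$ and $J_\xi(\bar w/s)\to AA^{-1}A=A$, uniformly on $B$.

Now fix a large $s$ and approximate $\pi$ weakly by finitely supported laws on its compact support. Their tilted means and covariances converge uniformly on $B$.
\end{proof}

\subsection{Placing the Clusters}

Call an integer $N\ge1$ an \emph{available period} if $N=1$, or if $T\ge3$ and $n\ge2$. Clusters are indexed by $\mathcal I=(\Z/N\Z)\times\{1,\dots,T\}$.

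\begin{lemma}[Periodic Skeleton]\label{lem:skeleton}
Let $N$ be an available period. There are points $x_{j,t}$ \textup{($0\le t\le T$)}, centres $a_{j,t}$ and numbers $\gamma_{j,t}>0$ \textup{($1\le t\le T$)} such that
\begin{equation}\label{eq:skeleton}
x_{j,t-1}=r_tx_{j,t}+e_ta_{j,t},\qquad x_{j,0}=x_{j+1,T},
\end{equation}
and such that, for each $p=(j,t)\in\mathcal I$, the quantity $E_p(q)=h_t\ip{x_p}{a_q}-\beta_t|a_q|^2/2-\gamma_q$ satisfies
\begin{equation}\label{eq:dominate}
E_p(p)>0\qquad\text{and}\qquad E_p(p)>E_p(q)\quad\text{for all }q\in\mathcal I\setminus\{p\}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Period one.} We work on a line through the origin. For $\eta\ge0$ put
\[
\bar a_t=1-\eta t,\qquad \bar x_T=\bar a_1,\qquad \bar x_{t-1}=r_t\bar x_t+e_t\bar a_t,\qquad \theta_t=h_t\bar x_t-\beta_t\bar a_t .
\]
Since $r_1=0$ and $e_1=1$, we have $\bar x_0=\bar x_T$. At $\eta=0$ the recursion reads $\bar x_{t-1}-\sqrt{\bar\alpha_{t-1}}=r_t(\bar x_t-\sqrt{\bar\alpha_t})$, and so
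\[
\theta_t=h_t\bigl(\bar x_t-\sqrt{\bar\alpha_t}\bigr)=\sqrt{\beta_t}\;\frac{1-\sqrt{\bar\alpha_T}}{\sqrt{v_T}} .
\]
This is positive and strictly decreasing in $t$. We may therefore fix $\eta>0$ with $0<\bar a_T<\dots<\bar a_1$ and $0<\theta_T<\dots<\theta_1$.

Choose $\Gamma$ on $[0,\infty)$ with $\Gamma(0)=\Gamma'(0)=0$, with $\Gamma'$ continuous and strictly increasing, and with $\Gamma'(\bar a_t)=\theta_t$. Put $\bar\gamma_t=\Gamma(\bar a_t)>0$. The function $a\mapsto h_t\bar x_ta-\beta_ta^2/2-\Gamma(a)$ is strictly concave, vanishes at $0$ and is stationary at $\bar a_t$. This proves \eqref{eq:dominate} for $N=1$.

\emph{A rotation from three steps.} Let $T\ge3$ and $n\ge2$. Take unit vectors $u_1,u_2,u_3$ in a plane, at mutual angles $2\pi/3$. For $b\ge1$, let $P_i$ stretch $u_i$ by $b$ and its normal in the plane by $1/b$. On the plane, $P_1P_2P_3$ has determinant $1$. Its trace is $2$ at $b=1$ and is $-b^3/8+O(b)$ as $b\to\infty$. For some $b$ the trace is $2\cos(2\pi/N)$, and then some real vector $\xi_{0,T}$ has exact period $N$ under $P_1P_2P_3$.

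Extend each $P_i$ by the identity orthogonally to the plane, and put $P_t=I$ for $t>3$. Let $A_t=\kappa P_t$ for $t\ge2$ and $A_1=\kappa^{1-T}P_1$. For large $\kappa$ all the matrices $W_t=(A_t-r_tI)/e_t$ are positive definite, since $r_1=0$. Define
\[
\xi_{j,t-1}=A_t\xi_{j,t},\qquad \xi_{j+1,T}=\xi_{j,0},\qquad w_{j,t}=W_t\xi_{j,t}.
\]
As $A_1\cdots A_T=P_1P_2P_3$, these vectors are $N$-periodic in $j$. For each $t$ the $N$ vectors $\xi_{j,t}$ are distinct.

\emph{Period $N$.} Regard $\bar x_t$, $\bar a_t$ and $\theta_t$ as vectors on the chosen line. For $\delta>0$ put $x_{j,t}=\bar x_t+\delta\xi_{j,t}$, $a_{j,t}=\bar a_t+\delta w_{j,t}$ and
\[
\gamma_{j,t}=\bar\gamma_t+\delta\ip{\theta_t}{w_{j,t}}+\tfrac12\delta^2\bigl(h_t\ip{\xi_{j,t}}{w_{j,t}}-\beta_t|w_{j,t}|^2\bigr).
\]
Then \eqref{eq:skeleton} holds. For small $\delta$, continuity gives $\gamma_p>0$, $E_p(p)>0$, and $E_p(p)>E_p(q)$ whenever $p$ and $q$ have different second indices. For equal second indices, expanding gives
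\[
E_{(j,t)}(j,t)-E_{(j,t)}(i,t)=\tfrac12\delta^2h_t\ip{\xi_{i,t}-\xi_{j,t}}{W_t(\xi_{i,t}-\xi_{j,t})},
\]
which is positive for $i\ne j$.
\end{proof}

This is the only place where the construction needs $T\ge3$. That three positive definite factors can produce non-real eigenvalues is classical \citep{ballantine}. A related gap between two and three factors is known for cyclic projections \citep{bcc}.

\subsection{Prescribing All Steps at Once}

\begin{theorem}[Realisation]\label{thm:realise}
Let $N$ be an available period. For $(j,t)\in\mathcal I$ let $g_{j,t}$ be a gradient map with $Jg_{j,t}\succ r_tI$ everywhere. Let $B$ be a closed ball and let $\varepsilon>0$. For an open dense set of $\mu\in\cP$ there are $s>0$ and points $X_{j,t}$, with $X_{j,0}=X_{j+1,T}$, such that the rescaled steps
\[
\tilde g_{j,t}(\xi)=\frac{\Phi_t(X_{j,t}+s\xi)-X_{j,t-1}}{s}
\]
satisfy $\|\tilde g_{j,t}-g_{j,t}\|_{C^1(B)}<\varepsilon$ for all $(j,t)\in\mathcal I$.
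\end{theorem}

\begin{proof}
The set of laws with this property is open by (F3). By (F1) it suffices to approximate a finitely supported $\nu\in\cP$.

For $p=(j,t)$ apply Lemma~\ref{lem:local} with $\nabla\varphi=(g_p-r_t\,\mathrm{id})/e_t$ and $h=h_t$, using one $s$ for all $p$. We obtain finitely supported laws $\pi_p$ whose tilted means satisfy
\begin{equation}\label{eq:localfit}
\|r_t\,\mathrm{id}+e_t\bar w_p/s-g_p\|_{C^1(B)}<\varepsilon .
\end{equation}
Take the skeleton of Lemma~\ref{lem:skeleton}. All these objects are now fixed, and a parameter $L$ tends to infinity.

\emph{The law.} For $p=(j,t)$, let the cluster $\kappa_p$ give each point $La_p+w$, with $w\in\operatorname{supp}\pi_p$, the mass
\[
\pi_p(\{w\})\,\exp\Bigl(-L^2\gamma_p-L\ip{h_tx_p-\beta_ta_p}{w}+\beta_t|w|^2/2\Bigr).
\]
Since all $\gamma_p>0$, the measure $\kappa=\sum_p\kappa_p$ has total mass $|\kappa|\le e^{-cL^2}$. It lies in a ball of radius $O(L)$, so its moments of order at most two tend to $0$. As $\Sigma_0\succ0$, there are affine maps tending to the identity under which the images $\nu_L$ of $\nu$ satisfy
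\[
\mu_L:=\kappa+(1-|\kappa|)\,\nu_L\in\cP .
\]
The laws $\mu_L$ converge weakly to $\nu$ and have the same second moments, so they converge in $\mathcal W_2$.

\emph{The posterior.} Put $X_{j,t}=Lx_{j,t}$. Fix $p=(j,t)$ and consider \eqref{eq:post} for $\mu_L$ at $x=X_p+s\xi$, with $\xi\in B$. Expanding the exponent shows that the atom $La_p+w$ of $\kappa_p$ receives the weight
\[
\exp\bigl(L^2E_p(p)+Lh_ts\ip\xi{a_p}\bigr)\;e^{h_ts\ip\xi w}\,\pi_p(\{w\}).
\]
Conditionally on this cluster, $w$ has exactly the tilted law of Lemma~\ref{lem:local}. Each cluster $\kappa_q$ has total weight $\exp(L^2E_p(q)+O(L))$, and $\nu_L$ has total weight $\exp(O(L))$, uniformly in $\xi$. By \eqref{eq:dominate}, all components other than $\kappa_p$ together have posterior probability at most $e^{-c'L^2}$.

The support of $\mu_L$ has diameter $O(L)$. The posterior mean and covariance therefore differ from those conditional on $\kappa_p$ by $O(L^2e^{-c'L^2})$. Hence
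\[
m_t(X_p+s\xi)-La_p-\bar w_p(\xi)\to0\qquad\text{in }C^1(B).
\]
By \eqref{eq:step} and \eqref{eq:skeleton}, $\tilde g_p\to r_t\,\mathrm{id}+e_t\bar w_p/s$ in $C^1(B)$. Now use \eqref{eq:localfit}.
\end{proof}

By \eqref{eq:step}, every exact step is a gradient map with Jacobian $\succ r_tI$. Up to rescaling and approximation, the steps obey no other local constraint, although they all come from the same data.

\section{Attractor Geometry}\label{sec:geometry}

We use orthonormal coordinates in which $\Sigma=\diag(\lambda_1,\dots,\lambda_n)$.

\subsection{From Model Maps to Attractors}

\begin{definition}[Passes and Robust Dimension]
A \emph{pass} is a composition $g_1\circ\dots\circ g_T$ of gradient maps with $r_tI\prec Jg_t\prec f_t(\Sigma)$ everywhere. We write $\cG$ for the set of compositions of one or more passes.

A smooth map $F$ has \emph{robust dimension at least $d$} if there is a closed cube $Q$ with $F(Q)\subset\operatorname{int}Q$ such that $\dim_H\bigcap_{p\ge0}\tilde F^p(Q)\ge d$ for every $\tilde F$ sufficiently close to $F$ in $C^1(Q)$.
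\end{definition}

\begin{proposition}[Transfer]\label{prop:transfer}
Let $F$ be a composition of $N$ passes, where $N$ is an available period. If $F$ has robust dimension at least $d$, then $D_\Sigma(\mu)\ge d$ on an open dense subset of $\cP$.
\end{proposition}

\begin{proof}
Let $g_{j,t}$ be the factors of the passes, with $j=0,\dots,N-1$ in order of application. Choose a ball $B$ whose interior contains $Q$ and its successive images under these $NT$ factors. Apply Theorem~\ref{thm:realise} with $\varepsilon$ so small that three things hold. The successive images of $Q$ under the $\tilde g_{j,t}$ stay in $B$. The symmetric matrices $J\tilde g_{j,t}$ satisfy $J\tilde g_{j,t}\prec f_t(\Sigma)$ on $B$. The full composition $\tilde F$ maps $Q$ into its interior and has $\dim_H\bigcap_p\tilde F^p(Q)\ge d$.

On $U_0=X_{0,T}+sQ$ the map $\Phi^N$ is conjugate to $\tilde F$ by a similarity. The compact sets $\Phi^{Np}(U_0)$ thus decrease to a set $K_0\subset\operatorname{int}U_0$ with $\Phi^N(K_0)=K_0$ and $\dim_HK_0\ge d$. The set $K=\bigcup_{j<N}\Phi^j(K_0)$ is invariant. It uniformly attracts $\bigcup_{j<N}\Phi^j(\operatorname{int}U_0)$, which is open by (F2). Its trajectories lie in the balls $X_{j,t}+sB$, where $J\Phi_t$ coincides with $J\tilde g_{j,t}$. So $K$ is a $\Sigma$-suppressed attractor.
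\end{proof}

\begin{proposition}[Integer Dimension from One Pass]\label{prop:saddle}
Some pass has robust dimension at least $M^{++}(\Sigma)$.
\end{proposition}

\begin{proof}
Take $\theta<1$ close to $1$. Put $g_t=\theta f_t(\Sigma)$ for $t\ge2$ and $g_1(x)=\tanh(\theta f_1(\Sigma)x)$, with $\tanh$ acting coordinatewise. The composition $F$ is a pass and maps $Q=[-2,2]^n$ into its interior. The origin is a hyperbolic fixed point with Jacobian $\theta^TG(\Sigma)$, and it has $M^{++}(\Sigma)$ unstable directions. It persists under $C^1$ perturbation. The local unstable manifold $W\subset Q$ of the perturbed point satisfies $W\subset\tilde F(W)$, so it lies in $\bigcap_p\tilde F^p(Q)$.
\end{proof}

\subsection{Folding at Bounded Cost}

To reach $\dKY(\Sigma)$ we must stretch at almost the Gaussian rate and then fold. The folding must not use up the expansion. We measure its price by
\[
\cost(F)=\inf\{C>0: F/C\in\cG\}\in[0,\infty].
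\]
Clearly $\cost(aF)=a\cost(F)$ for $a>0$.

\begin{lemma}[Rules for the Cost]\label{lem:cost}\mbox{}
\begin{enumerate}
\item[\textup{(a)}] If $\cost(F)<1$, then $F\in\cG$. For maps of finite cost, $\cost(F_2\circ F_1)\le\cost(F_2)\cost(F_1)$.
\item[\textup{(b)}] $\cost(G(\Sigma))\le1$.
\item[\textup{(c)}] A gradient map $g$ with $0\prec Jg\preceq aI$ has cost at most $a/G(\lambda_n/2)$.
\item[\textup{(d)}] Linear maps with positive determinant have finite cost. So does the shear $(U,W)\mapsto(U,W+\zeta(U))$ in any two coordinates, for every smooth periodic $\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $r_1=0$, the outermost factor of a pass may be multiplied by any number in $(0,1]$. This gives the first claim. Conjugation by a dilation preserves $\cG$. So if $F_1/C_1$ and $F_2/C_2$ lie in $\cG$, then so does $x\mapsto F_2(C_1x)/(C_1C_2)$. Composing it with $F_1/C_1$ gives $(F_2\circ F_1)/(C_1C_2)\in\cG$.

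(b) For $\theta<1$ close to $1$, the factors $\theta f_t(\Sigma)$ form the pass $\theta^TG(\Sigma)$.

(c) Put $b_t=f_t(\lambda_n/2)$ and $b=b_2\cdots b_T$. The factors $g_1(x)=(b_1b/a)\,g(x/b)$ and $g_t=b_t\,\mathrm{id}$ for $t\ge2$ form the pass $G(\lambda_n/2)\,g/a$.

(d) The first claim follows from (R3), (a) and (c). For the shear, choose $a>0$ with $a\|\zeta'\|_\infty\le1/2$ and put $\chi(U)=U+a\zeta(U)$. The shear factors as
\[
(U,W)\mapsto(U,aW-U)\mapsto(\chi(U),aW-U)\mapsto(\chi(U),W+\zeta(U))\mapsto(U,W+\zeta(U)).
\]
The first map is linear with determinant $a$. The third is $(X,Y)\mapsto(X,(X+Y)/a)$, with determinant $1/a$. The second and fourth apply $\chi$ and $\chi^{-1}$ to one coordinate, so (c) covers them.
\end{proof}

\begin{lemma}[Fold]\label{lem:fold}
For $0<\delta\le1/8$ there is a map $\Psi_\delta$, acting on two coordinates $(U,W)$ and fixing the others, whose cost is bounded independently of $\delta$ and which satisfies:
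\begin{enumerate}
\item[\textup{(a)}] $\Psi_\delta(U,W)=(U-j,\;W-4j\delta)$ whenever $j\in\Z$, $|U-j|\le1/8$ and $|W|\le\delta$;
\item[\textup{(b)}] for every $\Lambda\ge1$, it maps $[-\Lambda,\Lambda]\times[-\delta,\delta]$ into $[-\frac58,\frac58]\times[-12\Lambda\delta,12\Lambda\delta]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth $1$-periodic $\zeta$ with $|\zeta|\le1/2$ and $\zeta(U)=U$ for $|U|\le1/4$. Choose a smooth staircase $\sigma$ with $\sigma(0)=0$ whose derivative is $1$-periodic, takes values in $(0,1]$, equals $1$ on $[-\delta,\delta]$ and has integral $4\delta$ over a period. With $Y=W+\zeta(U-W)$, let $\Psi_\delta$ be the composition
\[
(U,W)\mapsto(U-W,W)\mapsto(U-W,Y)\mapsto(Y,\,Y-U+W)\mapsto\bigl(Y,\,\sigma(Y-U+W)\bigr).
\]
The first three maps are two linear maps of determinant one and a shear, and none depends on $\delta$. The last is a gradient map with $0\prec J\preceq I$. Lemma~\ref{lem:cost} bounds the cost.

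In the situation of (a) we have $Y=U-j$ and $\sigma(Y-U+W)=\sigma(W-j)=W-4j\delta$. For (b), use $|Y|\le5/8$, $|Y-U+W|\le\Lambda+1$ and $|\sigma(X)|\le4\delta(|X|+1)$.
\end{proof}

The map cuts a long thin strip into arbitrarily many pieces and stacks them, at a cost that does not depend on their number.

Making a horseshoe of large dimension from many folds is an idea of \citet{newhouse}. \citet{bcf} extended it to higher dimension by equalising exponents along a long periodic orbit, and obtained horseshoes whose dimension robustly exceeds the unstable index. We borrow both ideas. Those constructions may use arbitrary $C^1$ perturbations, while ours has to stay inside $\cG$ and reach the full value \eqref{eq:ky}.

\begin{theorem}[Fractional Dimension from Many Passes]\label{thm:horseshoe}
Let $\lambda_1>\lambda^{**}$ and $0<d<\dKY(\Sigma)$. Some $F\in\cG$ has robust dimension at least $d$.
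\end{theorem}

\begin{proof}
\emph{Step 1: stretching.} The function $a\mapsto\log\omega_a(G(\Sigma))$ is concave, positive for small $a>0$ and non-negative at $\dKY(\Sigma)$. It is therefore positive at $d$. So we can choose $\eta>0$ such that the exponents $\ell_i'=\ell_i-\eta$ have $\ell_1'>0$, have no vanishing partial sum, and give a value $d'>d$ in \eqref{eq:ky}. Let $k\ge1$ be their index $j^*$ and put $S=\ell'_1+\dots+\ell'_k>0$.

Let $\Pi$ permute the first $k$ coordinates cyclically, with one sign change if needed to make $\det\Pi=1$. For $m\ge1$ put
\[
D_m=\prod_{i=0}^{k-1}\Pi^i\bigl(e^{-\eta}G(\Sigma)\bigr)^m\Pi^{-i}
=\diag\bigl(\Lambda I_k,\,e^{km\ell'_{k+1}},\dots,e^{km\ell'_n}\bigr),\qquad\Lambda=e^{mS}.
\]
By Lemma~\ref{lem:cost}, $\cost(D_m)\le Ce^{-km\eta}$ with $C$ independent of $m$.

If $k=n$, then $F=\tanh\circ D_m$ lies in $\cG$ for large $m$ and has a repelling fixed point. As in Proposition~\ref{prop:saddle}, it has robust dimension at least $n$.

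Assume from now on that $k<n$. Put $\delta=e^{km\ell'_{k+1}}$ and $\delta_i=(12\Lambda)^{i-1}\delta$. Since $S+\ell'_{k+1}<0$, we have $\delta_{k+1}=12^ke^{km(S+\ell'_{k+1})}\to0$. Take $m$ so large that $\Lambda\ge32$ and $\delta_{k+1}\le1/8$.

\emph{Step 2: folding.} Write $x=(u,w,y)\in\R^k\times\R\times\R^{n-k-1}$ and use the maximum norm. Define $F$ by applying first $D_m$, then $\Psi_{\delta_i}$ in the coordinates $(u_i,w)$ for $i=1,\dots,k$ in turn, and finally $y\mapsto y/4$. Then $\cost(F)\le C'e^{-km\eta}$ with $C'$ independent of $m$. So $F\in\cG$ for large $m$.

Let $Q=[-1,1]^n$. By Lemma~\ref{lem:fold}(b) and induction, the image of $Q$ satisfies $|w|\le\delta_i$ before the $i$-th fold. Hence $F(Q)\subset[-\frac58,\frac58]^n$.

Let $\cJ=\{j\in\Z^k:\|j\|\le\Lambda/32\}$, and for $j\in\cJ$ let $R_j=\{x\in Q:\|\Lambda u-j\|\le1/8\}$. By Lemma~\ref{lem:fold}(a),
\begin{equation}\label{eq:branch}
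F(u,w,y)=(\Lambda u-j,\;\delta w-\tau_j,\;Ey)\quad\text{on }R_j,\qquad \tau_j=4\sum_{i=1}^kj_i\delta_i,
\end{equation}
where $E$ is diagonal and $\|E\|\le\delta/4$. If $j\ne j'$ and $i$ is the last index at which they differ, then
\begin{equation}\label{eq:gap}
|\tau_j-\tau_{j'}|\ge4\delta_i-\frac\Lambda4\sum_{l<i}\delta_l\ge4\delta_i-\frac{\delta_i}{24}\ge3\delta .
\end{equation}

\emph{Step 3: every itinerary occurs.} Let $\tilde F=F+P$, where $P$ is bounded by $\delta/8$ and is $\delta/8$-Lipschitz on $Q$. Then $\tilde F(Q)\subset\operatorname{int}Q$. Given $(j_p)\in\cJ^\Z$, define a map $(x_p)\mapsto(x'_p)$ on $\prod_{p\in\Z}R_{j_p}$ by
\[
u'_p=\frac{j_p+u_{p+1}-P^u(x_p)}{\Lambda},\qquad (w'_p,y'_p)=\tilde F^{w,y}(x_{p-1}),
\]
where superscripts denote components. We have $\|\Lambda u'_p-j_p\|\le\frac1{32}+\frac1{8\Lambda}+\frac1{64}\le\frac18$, so the product is mapped into itself. In the supremum metric the Lipschitz constant is at most $\max\{2/\Lambda,\,9\delta/8\}<1$. The unique fixed point is a full orbit of $\tilde F$ with $x_p\in R_{j_p}$ for all $p$. Its point $x_0$ lies in $\tilde K:=\bigcap_p\tilde F^p(Q)$.

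\emph{Step 4: itineraries are separated.} Let $(x_p)$ and $(\hat x_p)$ be two such orbits. Different boxes are at distance at least $1/(2\Lambda)$, and $\tilde F$ is $2\Lambda$-Lipschitz on each box. So if $a\ge0$ is the first non-negative time at which the itineraries differ,
\begin{equation}\label{eq:future}
\|x_0-\hat x_0\|\ge(2\Lambda)^{-a-1}.
\end{equation}

For the past, call a vector $\Delta=(\Delta u,\Delta w,\Delta y)$ \emph{flat} if $\|\Delta y\|\le\|(\Delta u,\Delta w)\|$. Take two points in different boxes. By \eqref{eq:branch} and \eqref{eq:gap}, their images differ by at least $3\delta-2\delta-\delta/4=3\delta/4$ in $w$, and by at most $\delta/2+\delta/4=3\delta/4$ in $y$. The difference of the images is thus flat, with norm at least $\delta/2$.

Next take two points in the same box, with a flat difference $\Delta$. Their images differ by at least $\frac78\delta\|\Delta\|$ in $(u,w)$ and by at most $\frac38\delta\|\Delta\|$ in $y$. The new difference is flat, with norm at least $\frac12\delta\|\Delta\|$. So if $-b$ is the last negative time at which the itineraries differ,
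\begin{equation}\label{eq:past}
\|x_0-\hat x_0\|\ge(\delta/2)^b .
\end{equation}

\emph{Step 5: the dimension.} Consider all itineraries whose point $x_0$ lies in a given set of diameter at most $\rho\in(0,1)$. By \eqref{eq:future} and \eqref{eq:past} they agree on a common block of at least
\[
\log\frac1\rho\,\Bigl(\frac1{\log(2\Lambda)}+\frac1{\log(2/\delta)}\Bigr)-2
\]
positions. They therefore lie in a cylinder whose uniform Bernoulli measure is at most $|\cJ|^2\rho^{d_m}$, where
\[
d_m=\log|\cJ|\,\Bigl(\frac1{\log(2\Lambda)}+\frac1{\log(2/\delta)}\Bigr).
\]
A countable cover of $\tilde K$ by sets of diameters at most $\rho_i<1$ gives a cover of $\cJ^\Z$ by such cylinders. Hence $\sum_i\rho_i^{d_m}\ge|\cJ|^{-2}$, and $\dim_H\tilde K\ge d_m$.

Finally, $\log|\cJ|=kmS+O(1)$, $\log\Lambda=mS$ and $\log(1/\delta)=km|\ell'_{k+1}|$. So $d_m\to k+S/|\ell'_{k+1}|=d'>d$, and any large $m$ will do.
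\end{proof}

\subsection{The Sharp Dimension Formula}

\begin{theorem}[Sharp Kaplan-Yorke Formula for DDIM]\label{thm:main}
Fix any schedule with $T\ge1$ steps, any $n\ge1$ and any $\Sigma,\Sigma_0\succ0$. Put
\[
d_T(\Sigma)=
\begin{cases}
0, & \lambda_1\le\lambda^{**},\\
M^{++}(\Sigma), & \lambda_1>\lambda^{**}\text{ and }T\le2,\\
\dKY(\Sigma), & \lambda_1>\lambda^{**}\text{ and }T\ge3 .
\end{cases}
\]
\begin{enumerate}
\item[\textup{(a)}] $D_\Sigma(\mu)\le d_T(\Sigma)$ for every $\mu\in\cP$.
\item[\textup{(b)}] For each $\varepsilon>0$, we have $D_\Sigma(\mu)\ge d_T(\Sigma)-\varepsilon$ on an open dense subset of $\cP$, and in particular for a dense set of finitely supported laws.
\item[\textup{(c)}] $D_\Sigma(\mu)=d_T(\Sigma)$ for generic $\mu\in\cP$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Combine Theorems~\ref{thm:upper} and~\ref{thm:short}.

(b) We may assume $\lambda_1>\lambda^{**}$. If $T\le2$, use Propositions~\ref{prop:saddle} and~\ref{prop:transfer} with $N=1$. The same applies if $n=1$, since then $\dKY(\Sigma)=M^{++}(\Sigma)=1$. If $T\ge3$ and $n\ge2$, every period is available, and we use Theorem~\ref{thm:horseshoe} with Proposition~\ref{prop:transfer}. The last claim follows from (F1).

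(c) Intersect the sets in (b) over $\varepsilon=1,\frac12,\frac13,\dots$ and use (a).
\end{proof}

By Baire's theorem the laws in (c) are dense. With $\Sigma=\Sigma_0$ they occur arbitrarily close to $\mathcal N(0,\Sigma)$ and have exactly its mean and covariance. Each side of the inequality $M^{++}\le\dKY$ of \citet{dooms} is thus the sharp dimension for one class of schedules. For example, if $n=2$ and $\ell_2=-2\ell_1<0$, the sharp value is $1$ for a two-step chain and $3/2$ for a three-step chain.

\section{Implications without Suppression}\label{sec:implications}

\subsection{What the Covariance Cannot Decide}

One might hope that $\lambda_1<\lambda^{**}$ alone forces zero-dimensional attractors, as it does for Gaussian data. This fails for generic laws.

\begin{corollary}[A Dense Set of Dimensions]
Let $T\ge3$ and $n\ge2$. For every $\Sigma_0\succ0$, however small, a generic $\mu\in\cP$ has attractors whose Hausdorff dimensions form a dense subset of $[1,n]$.
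\end{corollary}

\begin{proof}
Let $d\in(1,n)$ be rational and not an integer. Put $k=\lfloor d\rfloor$ and fix $0<a<-\frac12\log\bar\alpha_T$. Since $G$ maps onto $(0,\bar\alpha_T^{-1/2})$, some reference $\Sigma$ has $\ell_i=a$ for $i\le k$ and $\ell_i=-ka/(d-k)$ for $i>k$. Then $\dKY(\Sigma)=d$. By Theorem~\ref{thm:main}(c), a generic law has attractors of dimension arbitrarily close to $d$. Intersect over the countably many values of $d$.
\end{proof}

\subsection{A Moran Equation for Bounded Data}

The radius of the data, unlike its covariance, controls every attractor. Let $\mu$ be any law supported in a closed ball $B_R$ of radius $R$. Since $\Phi_1=m_1$ takes values in $B_R$, the set $\mathcal A=\bigcap_p\Phi^p(B_R)$ is an attractor. It attracts all of $\R^n$ and contains every invariant set.

\begin{theorem}[Moran Equation for Bounded Data]\label{thm:bounded}
Let $\rho^{**}$ be the unique positive solution of
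\[
\prod_{t=1}^T(r_t+c_t\rho^{**})=1 .
\]
\begin{enumerate}
\item[\textup{(a)}] For every law supported in $B_R$, we have $\dimB\mathcal A\le R^2/\rho^{**}$. If $R^2<\rho^{**}$, then $\Phi$ is a contraction.
\item[\textup{(b)}] For every integer $1\le k\le n$ with $k<R^2/\rho^{**}$, some law on $2k$ points in a ball of radius $R$ has $\dim_H\mathcal A=k$.
\end{enumerate}
\end{theorem}

\begin{proof}
The product increases strictly from $0$ to $\infty$, since $r_1=0$. So $\rho^{**}$ is well defined.

(a) The posterior lies in $B_R$, so $\operatorname{tr}C_t(x)\le R^2$. By \eqref{eq:step} and the weighted inequality of arithmetic and geometric means, $\omega_d(J_x\Phi_t)\le(r_t+c_tR^2/d)^d$. Thus
\[
\sup_x\omega_d(J_x\Phi)\le\prod_t(r_t+c_tR^2/d)^d<1\qquad\text{whenever }R^2/\rho^{**}<d\le n .
\]
Theorem~\ref{thm:hunt} gives the first claim, which is trivial if $R^2/\rho^{**}\ge n$. Taking $d=1$ gives the second.

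(b) Let $\mu$ be uniform on $\pm Ru_1,\dots,\pm Ru_k$, where the $u_i$ are orthonormal with span $V$. Then $\mathcal A\subset V$. Each step fixes $0$, and $C_t(0)$ is $R^2/k$ times the projection onto $V$. So $J_0\Phi$ acts on $V$ as multiplication by $\prod_t(r_t+c_tR^2/k)>1$. A small ball $W$ around $0$ in $V$ then satisfies $W\subset\Phi(W)$, and hence $W\subset\mathcal A$.
\end{proof}

For data of radius $R$, the largest possible attractor dimension is therefore within one of $\min\{n,R^2/\rho^{**}\}$. The case $k=1$ shows that the contraction threshold $\rho^{**}$ cannot be raised.

\section{Conclusion}

The Gaussian Moran equation has an exact meaning for non-Gaussian data. From three steps on, its Kaplan-Yorke number is the sharp bound on the dimension of suppressed attractors, and a generic law with the given covariance achieves it as a supremum. With one or two steps the chain has a Lyapunov function, and the sharp bound is the number of expanding directions.

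These statements concern the iterates of $\Phi$ with exact score. They do not describe the law of one generated sample. The attractors we construct lie far in the tails of the data, genericity is meant in the sense of Baire, and we do not claim that a typical Gaussian seed converges to them. We leave open whether $\dKY(\Sigma)$ remains sharp for strongly log-concave data, and whether Theorem~\ref{thm:realise} has an analogue for the probability flow ODE.

\section*{Notation Summary}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$r_t,e_t,h_t,\beta_t,c_t$ & Constants of the schedule\\
$m_t,\ C_t$ & Mean and covariance of the posterior \eqref{eq:post}\\
$\cP$ & Centred laws with covariance $\Sigma_0$\\
$\Sigma,\ \lambda_i$ & Reference covariance and its eigenvalues\\
$f_t,\ G,\ \ell_i$ & Gaussian step factor, chain factor and exponents\\
$\lambda^{**},\ \rho^{**}$ & Moran thresholds for the variance and the squared radius\\
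$M^{++},\ \dKY$ & Number of expanding directions and Kaplan-Yorke number \eqref{eq:ky}\\
$D_\Sigma(\mu)$ & Supremum of $\dim_H$ over $\Sigma$-suppressed attractors\\
$\cG$ & Compositions of passes\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
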